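# A POLYNOMIAL REGULARITY BOUND FOR EXACT PENALTY MINIMIZERS IN RANDOMLY PERTURBED EQUALITY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equality constrained problems with $C^3$ data on a ball, after Gaussian perturbation of the linear term of the objective and of the right-hand side. We prove that, with high probability, a global minimizer of the exact penalty function that is feasible and away from the boundary satisfies the linear independence and second order sufficient conditions with inverse polynomial constants. The polynomial is in the dimension, the penalty parameter, the bounds on the data, and the reciprocals of the noise level and the failure probability. No constraint qualification is assumed.

We also give a trust region algorithm for the case where the initial level set stays inside the ball. With high probability, after polynomially many evaluations it either enters quadratic convergence to a strict local minimizer of the perturbed problem or approximates an infeasible strict local minimizer of the penalty function. Its nonconvex subproblems must be solved globally. If the linear terms of the constraints are also perturbed, and the ratio of constraints to variables is bounded away from one, ordinary trust region subproblems suffice and the arithmetic work is polynomial as well.

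## 1. Introduction

This paper concerns the problem

$$\begin{array}{ll}\text{minimize} & f(x)-a^Tx\\ \text{subject to} & c(x)=b,\end{array}\tag{1.1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ are smooth and $m\le n$. We write $A(x)=\nabla c(x)\in\Re^{n\times m}$.

Convergence theory for (1.1) usually has a global part and a local part. Coleman and Yuan [7], for example, minimize the $L_2$ penalty functions

$$p_\mu(x)=f(x)-a^Tx+\frac1{2\mu}\|c(x)-b\|^2$$

for decreasing $\mu$, using steps that bend along the level sets of $c$. Their global result assumes that $A$ has uniformly full rank on a region containing the iterates. Their quadratic rate also needs a positive definite reduced Hessian at the limit. Such results do not say how small $\mu$ must become, or how many iterations pass before the quadratic rate appears. Both questions depend on the smallest singular value of $A$ and the smallest eigenvalue of the reduced Hessian at the solution.

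Worst-case analysis avoids these two numbers by asking only for approximate stationarity. Dimou and O'Neill [11] obtain an $\mathcal O(\epsilon^{-3/2})$ first order bound under linear independence. Goyens and Grapiglia [16] analyze the $L_2$ penalty method under a Polyak–Łojasiewicz condition on the constraints. Bounds polynomial in $\log(1/\epsilon)$ are not expected for general nonconvex problems; see [15].

The traditional defense of the two regularity assumptions is that they are generic. Spingarn and Rockafellar [19] show that, for sufficiently smooth data, they hold at local minimizers for almost all $(a,b)$. Semialgebraic versions appear in [5] and [12]. These results rest on Sard's theorem and give no constants. Yomdin's quantitative Sard theorem [22] has constants exponential in the dimension, so it can guarantee only an exponentially small region of quadratic convergence.

Polynomial bounds under random perturbation are the subject of smoothed analysis [18]. They are known for the condition of linear programs [13] and for the gaps between solutions of discrete problems [2], [17]. Cortild and Cartis [8] study smoothed complexity for convex and gradient dominated functions. We know of no published polynomial bound for the regularity of general nonconvex constraints.

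In this paper we prove such a bound. Let $a$ and $b$ be Gaussian with standard deviation $\sigma$, and consider the exact penalty function

$$\phi_0(x)=f(x)-a^Tx+\rho\|c(x)-b\|$$

on a ball. Below, "polynomial" means polynomial in $n$, $\rho$, $1/\sigma$, the radius of the ball, a bound on three derivatives of the data, and the reciprocal of the failure probability.

Our main result, Theorem 4.1, says that with high probability the global minimizer of $\phi_0$, if it is not at the edge of the ball, cannot be both nearly feasible and nearly singular. The margins are inverse polynomial. When this minimizer is feasible, both regularity assumptions therefore hold at the solution with polynomial constants. One global minimization of $p_\mu$, with $\mu$ inverse polynomial, then lands in the region of quadratic convergence of Newton's method (Corollary 5.1). An example shows that the conclusion fails for solutions of (1.1) at which the penalty is not exact.

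The proof separates two kinds of singular points. At the first kind, the dependent combination of constraints has curvature along a nearly tangent direction. We show that a smoothed nuclear norm of $A(x)$ has a very large second derivative at all such points. Since the minimizer depends monotonically on $a$, one integration by parts shows that it rarely lies there. This step resembles Wegner's estimate for random operators [20], and it needs no union bound over singular directions. Points of the second kind can occur only for a locally flat set of right-hand sides, which a random $b$ avoids.

We then pass from global to local minimizers. Suppose the initial level set stays inside the ball. Theorem 5.1 gives an algorithm which, with high probability and after polynomially many evaluations, either starts to converge quadratically to a strict local minimizer of (1.1) or approximates an infeasible strict local minimizer of the penalty function. As in [6], this count ignores the cost of the subproblems, which are NP-hard in general. If the constraints also receive random linear terms and $m\le(1-\theta)n$ for a fixed $\theta>0$, a second variation has polynomial arithmetic cost.

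Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $s_{\min}(A)=\min_{\|u\|=1}\|Au\|$. Section 2 describes the algorithm and section 3 analyzes its global phase. Section 4 proves the regularity bound; from section 3 it uses only Lemma 3.1. Section 5 treats quadratic convergence, and section 6 contains concluding remarks.

## 2. Algorithm

We make the following assumption throughout.

**ASSUMPTION 2.1.** *The functions $f$ and $c$ are $C^3$ near the ball $D=\{x:\|x\|\le R\}$. On $D$, the derivatives of orders one to three of $f$, and of $u^Tc$ for every unit vector $u$, have norm at most $L$. Also $L,R,\rho\ge1$.*

Unless stated otherwise, the entries of $a$ and $b$ are independent Gaussians with mean zero and standard deviation $\sigma\le1$. We fix a failure probability $\omega\in(0,1]$ and an integer

$$N\ge\frac{100\,nLR\rho}{\sigma\omega}.\tag{2.1}$$

Put $Q(x,u)=\sum_iu_i\nabla^2c_i(x)$. For $\tau\ge0$ define

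$$\phi_\tau(x)=f(x)-a^Tx+\rho\,\psi(x),\qquad \psi(x)=\big(\|c(x)-b\|^2+\tau^2\big)^{1/2}.$$

Then $0\le\phi_\tau-\phi_0\le\rho\tau$. For $\tau>0$, the function $\phi_\tau-\rho\tau$ agrees with $p_{\tau/\rho}$ to second order in $c-b$. Wherever $\psi>0$, with $\lambda=\rho(c-b)/\psi$, we have

$$\nabla\phi_\tau=\nabla f-a+A\lambda,\qquad \nabla^2\phi_\tau=\nabla^2f+Q(x,\lambda)+AEA^T,\quad 0\preceq E\preceq\frac\rho\psi I.\tag{2.2}$$

The algorithm uses models $q_x$ satisfying

$$|q_x(y)-\phi_\tau(y)|\le K\|y-x\|^3\qquad(x,y\in D).\tag{2.3}$$

It has two variations. Each specifies a number $M$, and we put $\delta=M^{-15}$.

*Variation 1.* Take $\tau=0$, $K=N$ and $M=N^{930}$. Obtain $q_x$ from $\phi_0$ by replacing $f$ and $c$ with their second order Taylor polynomials at $x$.

*Variation 2.* Here $m\le(1-\theta)n$ with $0<\theta<1$. The constraint function is $c(x)+Bx$, where $B$ has independent $\mathcal N(0,\sigma^2)$ entries and is independent of $(a,b)$. We again call this function $c$, and we increase $L$ by $10n/\omega$ before choosing $N$. By Markov's inequality $\|B\|\le10n/\omega$, so that Assumption 2.1 still holds, except with probability $\omega/10$. Take $M=N^{\lceil8/\theta\rceil}$, $\tau=\delta$ and $K=N^3/\delta^2$. Let $q_x$ be the second order Taylor polynomial of $\phi_\tau$ at $x$.

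Taylor's theorem gives (2.3) in both cases. In the first, the error is at most $(1+\rho)L\|y-x\|^3/6$. In the second, the third derivative of $\phi_\tau$ is at most $8\rho L^3/\tau^2$. Neither bound depends on $(a,b)$. Finally, set

$$h=\frac1{KN^{13}},\qquad\Delta=N^4h,\qquad T=\frac1{N^2h^2},\qquad\nu=\delta^2h^2.\tag{2.4}$$

Every subproblem is solved to within $\nu$ of its global minimum, by a fixed measurable rule that sees only the subproblem.

> 1. Given a fixed $x_0\in D$, draw $J$ uniformly from $\{0,\dots,T-1\}$, and draw standard Gaussian vectors $\zeta,\zeta',\xi_1,\dots,\xi_T$, all independent. Put
> $$a'=a+\frac h{N^2}\zeta,\qquad b'=b+h^2\zeta',\qquad a_t=a'+h\sum_{i\le t}\xi_i-h\sum_{i\le J}\xi_i .$$
> Let $\Phi_t$ be $\phi_\tau$ with $(a,b)$ replaced by $(a_t,b')$.
> 2. For $t=0,\dots,J-1$: if $\|x_t\|\le R-1$, let $x_{t+1}$ minimize the model of $\Phi_{t+1}$ at $x_t$ over $\|y-x_t\|\le\Delta$; otherwise set $x_{t+1}=x_t$.
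> 3. If $\|x_J\|>R-1$, stop with failure. Let $Y=\{y:\|y-x_J\|\le\Delta\}$ and $y_0=x_J$. For $\lceil\log_2(N/\delta)\rceil$ iterations, let $y_{k+1}$ minimize $q_{y_k}$ over $Y$. Call the last point $\hat x$.
> 4. If $\|c(\hat x)-b\|>2\delta$, return $\hat x$. Otherwise, starting from $\hat x$ and its least squares multiplier, apply Newton's method to
> $$\nabla f(x)-a+A(x)\lambda=0,\qquad c(x)=b.\tag{2.5}$$

*Figure 2.1: Algorithm 2.1*

The algorithm needs only the perturbed functions $f(x)-a^Tx$ and $c(x)-b$, and not $a$ or $b$ separately. Step 2 follows a random walk of objectives that passes close to the given one at a random time. Random-walk perturbations are used for a different purpose in online prediction [10]. Step 3 rests on an idea found in Anitescu [1]: with quadratic models of the constraints, quadratic growth can replace linear independence.

## 3. Global Convergence

In this section we show that Steps 1–3 locate a local minimizer of the penalty function. We call $x\in X$ a *$\gamma$-minimizer* of $F$ on $X$ if

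$$F(y)\ge F(x)+\frac\gamma2\|y-x\|^2\qquad\text{for all }y\in X.$$

The first lemma is a continuous analogue of the isolation lemma [17].

**LEMMA 3.1.** *Let $F$ be continuous on a closed ball $X$ of radius $r$. Let $a$ be Gaussian with any mean and covariance $\sigma_a^2I$. Except with probability $2n^2r\gamma/\sigma_a$, the function $F(x)-a^Tx$ has a $\gamma$-minimizer on $X$.*

*Proof.* The function $w(a)=\max_{x\in X}[a^Tx-F(x)]$ is convex. Almost surely it is differentiable at $a$, and then $x=\nabla w(a)$ is the only maximizer.

On a line parallel to $e_j$, the second derivative of $w$ is a positive measure of mass at most $2r$. Put $\ell=1/(n\gamma)$. Consider the points of the line that lie in some interval whose mass exceeds $\ell$ times its length. By the one-dimensional Hardy–Littlewood maximal inequality, they form a set of length at most $4r/\ell$. The density of $a_j$ is less than $1/(2\sigma_a)$. Hence, except with probability $2nr/(\sigma_a\ell)$,

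$$w(a+te_j)\le w(a)+tx_j+\ell t^2/2\qquad\text{for all }t\text{ and }j.$$

Convexity then gives

$$w(a+v)\le\frac1n\sum_jw(a+nv_je_j)\le w(a)+v^Tx+\frac{\|v\|^2}{2\gamma}.$$

Combine this with $w(a+v)\ge(a+v)^Ty-F(y)$ and take $v=\gamma(y-x)$. ∎

Call an index $t$ *unstable* if $\|x_t\|\le R-1$ and some $y$ satisfies

$$\Delta/2\le\|y-x_t\|\le\Delta,\qquad\Phi_t(y)\le\Phi_t(x_t)+h\Delta/4.\tag{3.1}$$

**LEMMA 3.2.** *Except with probability $6\omega/100$, the index $J$ is not unstable and $\Phi_J(x_J)\le\Phi_J(x_0)+1/2$.*

*Proof.* Both assertions depend only on $(a_0,b',J,\xi_1,\dots,\xi_T)$. Consider a second experiment in which $a_0$ has the law of $a'$ and is independent of the other variables, and $a_t=a_0+h\sum_{i\le t}\xi_i$. Given $J$ and the $\xi_i$, the two laws of $a_0$ are Gaussians whose means differ by $h\sum_{i\le J}\xi_i$. So the experiments differ in total variation by at most $h\sqrt{nT}/\sigma\le\omega/100$.

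We work in the second experiment and continue Step 2 up to time $T$. Now $J$ is independent of the iterates, and $\xi_{t+1}$ is independent of $(x_t,\Phi_t)$. Put $e=2K\Delta^3+\nu$, so that $Te\le3N^{-3}$, and define

$$G_t=\Phi_{t+1}(x_t)-\Phi_{t+1}(x_{t+1})+e.$$

If $\|x_t\|\le R-1$, then (2.3) gives $G_t\ge\Phi_{t+1}(x_t)-\Phi_{t+1}(y)$ whenever $\|y-x_t\|\le\Delta$. In all cases $G_t\ge0$.

Suppose $t$ is unstable, and fix $y$ as in (3.1). With conditional probability at least $1/8$ we have $\xi_{t+1}^T(y-x_t)\ge\Delta/2$, and then $G_t\ge h\Delta/4$. Thus

$$\mathbb E\,G_t\ge\frac{h\Delta}{32}\,\mathbb P(t\text{ is unstable}).\tag{3.2}$$

On the other hand, telescoping gives

$$\Phi_k(x_k)-\Phi_k(x_0)=ke-\sum_{t<k}G_t-Z_k,\qquad Z_k=h\sum_{t<k}\xi_{t+1}^T(x_t-x_0).\tag{3.3}$$

Here $Z_k$ is a martingale with $\mathbb EZ_k^2\le4R^2/N^2$. The function $\Phi_T$ has Lipschitz constant $2\rho L+\|a_T\|$ on $D$, and $\mathbb E\|a_T\|\le2\sqrt n$. Therefore

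$$\sum_{t<T}\mathbb E\,G_t\le1+2R(2\rho L+2\sqrt n)\le N/10.$$

Since $Th\Delta=N^2$, inequality (3.2) shows that $J$ is unstable with probability at most $4/N\le4\omega/100$. By (3.3), the second assertion holds unless $|Z_J|>1/4$. This has probability at most $64R^2/N^2\le\omega/100$. ∎

To keep the iterates away from the boundary we use the level set condition

$$x\in D,\quad\phi_0(x)\le\phi_0(x_0)+2\quad\Longrightarrow\quad\|x\|\le R-1.\tag{3.4}$$

**THEOREM 3.1.** *Suppose Assumption 2.1 holds. Outside an event of probability $\omega/10$, condition (3.4) implies that Step 3 does not fail and that $\phi_\tau$ has an $N^{-8}$-minimizer $x_*$ on $Y$ with*

$$\|x_*-x_J\|<\Delta/2,\qquad\|\hat x-x_*\|\le\delta/N.$$

*Proof.* Except with probability $2n/N^2\le\omega/100$, we have $\|\zeta\|,\|\zeta'\|\le N$. Since $a_J=a'$, the differences $\phi_\tau(y)-\phi_\tau(x_J)$ and $\Phi_J(y)-\Phi_J(x_J)$ then agree to within

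$$(h/N)\|y-x_J\|+2\rho Nh^2.$$

This is less than $1/2$ on $D$ and less than $h\Delta/4$ on $Y$. Lemma 3.2 now gives $\phi_0(x_J)\le\phi_0(x_0)+1+\rho\tau$, so $\|x_J\|\le R-1$ by (3.4). Since $J$ is not unstable, every minimizer of $\phi_\tau$ on $Y$ is at distance less than $\Delta/2$ from $x_J$.

Next condition on $(a',b',J,\xi_1,\dots,\xi_T)$. This determines $Y$. The vectors $a$ and $b$ remain independent and Gaussian, with covariances $\sigma_a^2I$ and $\sigma_b^2I$, where

$$\sigma_a\ge h/(2N^2),\qquad\sigma_b\ge h^2/2.\tag{3.5}$$

Apply Lemma 3.1 for each $b$, with $r=\Delta$ and $\gamma=N^{-8}$. It gives a $\gamma$-minimizer $x_*$ except with probability $4n^2/N^2\le\omega/100$.

Put $e_k=\|y_k-x_*\|\le2\Delta$. From (2.3) and $K\Delta=\gamma/N$,

$$\frac\gamma2e_{k+1}^2\le K(e_k+e_{k+1})^3+Ke_k^3+\nu\le\frac\gamma N\big(10e_k^2+8e_{k+1}^2\big)+\nu.$$

As $N\ge100$, this yields $e_{k+1}^2\le e_k^2/4+3\nu/\gamma$. Hence $e_k^2\le4^{-k}\Delta^2+4\nu/\gamma$, which is at most $(\delta/N)^2$ at the end of Step 3. ∎

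## 4. Regularity of the Minimizer

We now bound $s_{\min}(A)$ from below. Call $x$ an *$(\alpha,\kappa)$-fold with direction $z$* if there are unit vectors $u\in\Re^m$ and $z\in\Re^n$ such that

$$\|A(x)u\|\le\alpha,\qquad\|A(x)^Tz\|\le\alpha,\qquad|z^TQ(x,u)z|\ge\kappa.\tag{4.1}$$

Lemmas 4.1–4.3 use the randomness of $a$ to exclude folds. Lemma 4.4 uses the randomness of $b$ to exclude the other nearly feasible singular points. We begin with a single convex function that detects all folds.

**LEMMA 4.1.** *For any $\alpha,\kappa>0$ there is a convex $C^2$ function $\Psi$ on $D$ with $\|\nabla\Psi\|\le4nLR$ such that, at every $(\alpha,\kappa)$-fold $x$ with direction $z$,*

$$z^T\nabla^2\Psi(x)z\ge\frac{\kappa^3}{48L\alpha}.$$

*Proof.* Let $t=4L\alpha/\kappa$ and $g(y)=(y^2+t^2)^{1/2}$. Define

$$S(x)=\begin{bmatrix}0&A(x)\\A(x)^T&0\end{bmatrix},\qquad\Psi(x)=\operatorname{tr}g(S(x))+nL\|x\|^2.$$

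Let $S'$ and $S''$ be the derivatives of $S$ along a unit vector $z$. They have norm at most $L$ and order at most $2n$, and $|g'|\le1$. Thus $\operatorname{tr}(g'(S)S')$ and $\operatorname{tr}(g'(S)S'')$ are at most $2nL$ in absolute value. The first of these bounds gives the bound on $\nabla\Psi$.

Write $S'$ in an orthonormal eigenbasis of $S$, with eigenvalues $s_k$. The Daleckii–Krein formula [3, Chapter V] gives

$$z^T\nabla^2\Psi\,z=\sum_{k,l}\frac{g'(s_k)-g'(s_l)}{s_k-s_l}(S'_{kl})^2+\operatorname{tr}(g'(S)S'')+2nL,$$

where the quotient means $g''(s_k)$ if $s_k=s_l$. Every quotient is positive, and it is at least $1/(3t)$ when $s_k,s_l\in[-t,t]$. Let $\Pi$ be the spectral projector of $S$ for this interval. Then

$$z^T\nabla^2\Psi\,z\ge\|\Pi S'\Pi\|^2/(3t).\tag{4.2}$$

In particular, $\Psi$ is convex.

At a fold, put $\bar z=(z,0)$ and $\bar u=(0,u)$. By (4.1), $\|S\bar z\|$ and $\|S\bar u\|$ are at most $\alpha$. Hence $\|\bar z-\Pi\bar z\|$ and $\|\bar u-\Pi\bar u\|$ are at most $\alpha/t$. Also $\bar z^TS'\bar u=z^TQ(x,u)z$. It follows that

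$$\|\Pi S'\Pi\|\ge\kappa-2L\alpha/t=\kappa/2.$$

Substituting into (4.2) completes the proof. ∎

The next lemma says that a minimizer rarely lies where a fixed convex function is sharply curved, provided the minimizer is free to move in the direction of that curvature.

**LEMMA 4.2.** *Let $F$ and $\Psi$ be $C^2$ on a closed ball $X$, with $\Psi$ convex and $\|\nabla\Psi\|\le\Gamma$. Let $a$ be Gaussian with any mean and covariance $\sigma_a^2I$, and let $\Lambda,\Theta>0$. Consider the event that $F(x)-a^Tx$ attains its minimum over $X$ at an interior point $x$ where some unit vector $z$ satisfies*

$$z^T\nabla^2F(x)z\le\Lambda,\qquad z^T\nabla^2\Psi(x)z\ge\Theta.$$

*This event has probability at most $\Gamma\Lambda\sqrt n/(\sigma_a\Theta)$.*

*Proof.* Let $w$ be as in Lemma 3.1, and let $w_\epsilon$ be its convolution with a standard mollifier. Then $w_\epsilon$ is smooth and convex, its Hessian is bounded, and $\nabla w_\epsilon$ takes values in $X$. Gaussian integration by parts for the vector field $\nabla\Psi(\nabla w_\epsilon(a))$ gives

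$$\mathbb E\operatorname{tr}\big[\nabla^2\Psi(\nabla w_\epsilon)\nabla^2w_\epsilon\big]=\sigma_a^{-2}\,\mathbb E\big[(a-\mathbb Ea)^T\nabla\Psi(\nabla w_\epsilon)\big]\le\Gamma\sqrt n/\sigma_a.$$

The trace is nonnegative because both factors are positive semidefinite.

By Alexandrov's theorem [14], for almost every $a$ there is an expansion

$$w(a+v)=w(a)+x^Tv+\tfrac12v^TWv+o(\|v\|^2),$$

where $x$ is the unique minimizer. At such points $\nabla w_\epsilon(a)\to x$ and $\nabla^2w_\epsilon(a)\to W$. Fatou's lemma yields

$$\mathbb E\operatorname{tr}[\nabla^2\Psi(x)W]\le\Gamma\sqrt n/\sigma_a.\tag{4.3}$$

On the event in question, $\nabla F(x)=a$. Use the trial point $x+(z^Tv/\Lambda)z$ in the definition of $w(a+v)$. For small $v$ this gives

$$w(a+v)\ge w(a)+x^Tv+\frac{(z^Tv)^2}{2\Lambda}+o(\|v\|^2).$$

Thus $W\succeq zz^T/\Lambda$, and the trace in (4.3) is at least $\Theta/\Lambda$. Markov's inequality finishes the proof. ∎

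In the next two lemmas, $X\subset D$ is a fixed closed ball. The vectors $a$ and $b$ are independent Gaussians with arbitrary means and covariances $\sigma_a^2I$ and $\sigma_b^2I$, where $\sigma_a,\sigma_b\ge\sigma$. We set

$$\gamma=N^{-2},\qquad\kappa=N^{-5},\qquad\alpha=N^{-21},\qquad s=N^{-31}.$$

**LEMMA 4.3.** *Fix $b$. The probability that $\phi_0$ has a $\gamma$-minimizer $x_*$ on $X$ which is an $(\alpha,\kappa)$-fold and satisfies $\operatorname{dist}(x_*,\partial X)>\alpha$ is at most $\omega/100$.*

*Proof.* Suppose the event occurs, and let $z$ be the direction of the fold. Take $\tau=\gamma\alpha^2/(2\rho L^2)$, and let $x$ minimize $\phi_\tau$ on $X$. Then

$$\frac\gamma2\|x-x_*\|^2\le\phi_0(x)-\phi_0(x_*)\le\phi_\tau(x_*)-\phi_0(x_*)\le\rho\tau,$$

so $\|x-x_*\|\le\alpha/L$. Hence $x$ is interior, and it is a $(2\alpha,\kappa/2)$-fold with direction $z$. By (2.2),

$$z^T\nabla^2\phi_\tau(x)z\le L+\rho L+\frac{4\rho\alpha^2}\tau\le\frac{10\rho^2L^2}\gamma=:\Lambda.$$

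Note that $\Lambda$ does not depend on $\alpha$.

Let $\Psi$ be given by Lemma 4.1 for $(2\alpha,\kappa/2)$. Apply Lemma 4.2 with $F=f+\rho\psi$, $\Gamma=4nLR$ and $\Theta=\kappa^3/(768L\alpha)$. The probability is at most

$$\frac{30720\,n^{3/2}R\rho^2L^4}{\sigma}\cdot\frac\alpha{\gamma\kappa^3}\le30720\Big(\frac{N\omega}{100}\Big)^4N^{-4}\le\frac\omega{100}.\qquad∎$$

**LEMMA 4.4.** *Fix $a$. Let $\mathcal E$ be the set of $b$ for which $\phi_0$ has a $\gamma$-minimizer $x$ on $X$ that is not an $(\alpha,\kappa)$-fold and satisfies*

$$\|c(x)-b\|\le s^2,\qquad s_{\min}(A(x))\le s.$$

*Then $\mathbb P(b\in\mathcal E)\le\omega/50$.*

*Proof.* Put $d=N^{-25}$ and $\eta=N^{-53}$. We first show that $\mathcal E$ is nearly flat on the scale $\eta$.

Take $b\in\mathcal E$, with minimizer $x$, and a unit vector $u$ with $\|A(x)u\|\le s$. Let $\tilde b\in\mathcal E$ satisfy $\|\tilde b-b\|\le\eta$, and let $x+v$ be its minimizer. The two penalty functions differ by at most $\rho\eta$. Therefore $\gamma\|v\|^2/2\le2\rho\eta$, and so $\|v\|\le d$. Moreover,

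$$\|c(x+v)-c(x)-(\tilde b-b)\|\le2s^2.\tag{4.4}$$

Taylor's theorem gives $\|A(x)^Tv\|\le\eta+2s^2+Ld^2/2\le Ld^2$.

We claim that $|v^TQ(x,u)v|\le\kappa d^2$. Otherwise $\|v\|\ge d\sqrt{\kappa/L}\ge N^{-3}d$. The vector $z=v/\|v\|$ would then satisfy $|z^TQ(x,u)z|\ge\kappa$ and $\|A(x)^Tz\|\le LN^3d\le\alpha$. This would make $x$ a fold, so the claim holds.

Expanding $u^Tc$ to second order in (4.4), we obtain

$$|u^T(\tilde b-b)|\le2s^2+sd+\frac{\kappa d^2}2+\frac{Ld^3}6\le N^{-55}=\frac\eta{N^2}.$$

Consequently, the part of $\mathcal E$ in any ball of diameter $\eta$ lies in a slab of width $2\eta/N^2$.

Now write the random vector as $b=b_0+(\eta/N)\xi$, where $b_0$ and $\xi$ are independent Gaussians and $\xi$ is standard. Condition on $b_0$. The probability that $\|b-b_0\|>\eta/2$ is at most $4m/N^2$. The probability that $b$ lies in the slab belonging to the ball of radius $\eta/2$ about $b_0$ is at most $1/N$. The sum is at most $2/N\le\omega/50$. ∎

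**THEOREM 4.1.** *Suppose Assumption 2.1 and (2.1) hold, and let $X\subset D$ be a closed ball. Let $a$ and $b$ be independent Gaussians with arbitrary means and covariances $\sigma_a^2I$ and $\sigma_b^2I$, where $\sigma_a,\sigma_b\ge\sigma$. With probability at least $1-\omega/10$, both of the following hold.*

1. *The function $\phi_0$ has an $N^{-2}$-minimizer $x_*$ on $X$.*
2. *If $\operatorname{dist}(x_*,\partial X)>N^{-21}$, then*
$$\|c(x_*)-b\|>N^{-62}\qquad\text{or}\qquad s_{\min}(A(x_*))>N^{-31}.$$

*Proof.* By Lemma 3.1, assertion 1 fails with probability at most $2n^2R/(\sigma N^2)\le\omega/100$. If assertion 1 holds and assertion 2 fails, then the event of Lemma 4.3 or that of Lemma 4.4 occurs. The three probabilities sum to at most $4\omega/100$. ∎

The theorem would be false for minimizers of (1.1) in place of minimizers of $\phi_0$. Take $m=n$, $\sigma=1$, $c_1=x_1$ and $c_{k+1}=x_{k+1}-\beta\sin x_k$. There is exactly one feasible point, and its norm is $\mathcal O(\beta\sqrt n)$ with high probability. At that point the solution of $A^Tz=e_1$ has $z_n=\prod_{k<n}\beta\cos x_k$, and $s_{\min}(A)\le1/|z_n|$.

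Given the earlier coordinates, $x_k$ is Gaussian with variance one. For a large constant $\beta$, the conditional mean of $|\beta\cos x_k|^{-1/2}$ is therefore at most $1/2$. Hence $\mathbb E\,s_{\min}(A)^{1/2}\le2^{1-n}$.

Both perturbations are needed as well. For $a$, take $f=0$ and $a=0$ in this example. For $b$, take a repeated linear constraint.

For Variation 2 we use a different and simpler bound, which covers all stationary points with bounded multipliers. It is a covering argument of the kind used for low-rank semidefinite programs in [4].

**LEMMA 4.5.** *In the setting of Variation 2, put $s=1/M$. With probability at most $\omega/100$, it happens both that $\|B\|\le10n/\omega$ and that some $x\in D$ and $\|\lambda\|\le\rho$ satisfy*

$$\nabla f(x)-a+A(x)\lambda=0,\qquad\|c(x)-b\|\le s,\qquad s_{\min}(A(x))\le s.$$

*Proof.* Choose $s$-nets of $D$, of the unit sphere in $\Re^m$, and of the ball $\|\lambda\|\le\rho$. Their sizes can be taken at most $(3R/s)^n$, $(3/s)^m$ and $(3\rho/s)^m$. If the event occurs, some triple $(x,u,\lambda)$ of net points satisfies

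$$\|A(x)u\|\le3Ls,\qquad\|c(x)-b\|\le2Ls,\qquad\|\nabla f(x)-a+A(x)\lambda\|\le3\rho Ls.$$

Fix a triple. Since $B^Tu$ has covariance $\sigma^2I$, the first inequality has probability at most $(3Ls/\sigma)^n$. Given $B$, the other two are independent, with probabilities at most $(2Ls/\sigma)^m$ and $(3\rho Ls/\sigma)^n$. The union bound gives

$$(27R\rho L^2/\sigma^2)^n(18\rho L/\sigma)^ms^{n-m}\le N^{3n}s^{\theta n}\le N^{-5n}\le\omega/100.\qquad∎$$

## 5. Local Quadratic Convergence

We first turn the bounds of section 4 into a radius of convergence for Newton's method.

**LEMMA 5.1.** *Let $M\ge N$ and $\|x_*\|\le R-1/2$. Suppose $x_*$ is a $(1/M)$-minimizer of $\phi_\tau$ on some neighborhood, and*

$$s_{\min}(A(x_*))\ge1/M,\qquad\|c(x_*)-b\|\le M^{-14},\qquad\|\hat x-x_*\|\le M^{-14}.$$

*Then Newton's method for (2.5), started from $\hat x$ and its least squares multiplier, converges Q-quadratically to a pair $(\bar x,\bar\lambda)$. The error after $k$ steps is at most $2^{-2^k}$. The point $\bar x$ is a strict local minimizer of (1.1), at which $s_{\min}(A)$ and all eigenvalues of the reduced Hessian are at least $1/(2M)$. If $x_*$ is feasible, then $\bar x=x_*$.*

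*Proof.* Stationarity gives a multiplier $\lambda_*$ with $\|\lambda_*\|\le\rho$ and $\nabla f(x_*)-a+A(x_*)\lambda_*=0$. Put $H=\nabla^2f(x_*)+Q(x_*,\lambda_*)$, so that $\|H\|\le M$. We have

$$z^THz\ge\|z\|^2/M\qquad\text{whenever }A(x_*)^Tz=0.$$

If $\psi(x_*)>0$, this follows from (2.2). Otherwise $x_*$ is feasible, and we apply the growth inequality along a feasible curve tangent to $z$.

The Jacobian of (2.5) at $(x_*,\lambda_*)$ is $\begin{bmatrix}H&A\\A^T&0\end{bmatrix}$. For a right-hand side of norm one, solve in turn for the range space component, the null space component and the multiplier. Their norms are at most $M$, $2M^3$ and $4M^5$. So the inverse has norm at most $M^6$. Within distance $1/2$ of $(x_*,\lambda_*)$, the Jacobian has Lipschitz constant at most $M$.

The residual at $(x_*,\lambda_*)$ is at most $M^{-14}$, and $(M^6)^2\cdot M\cdot M^{-14}\le1/2$. Kantorovich's theorem [9] therefore gives a solution $(\bar x,\bar\lambda)$ within distance $2M^6\|c(x_*)-b\|\le2M^{-8}$. The inverse Jacobian there has norm at most $2M^6$. Hence the Newton errors satisfy $e_{k+1}\le2M^7e_k^2$ once $e_k\le1/(4M^7)$ [9, Theorem 5.2.1].

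The least squares multiplier at $\hat x$ is within $2M^2\|\hat x-x_*\|$ of $\lambda_*$. Thus $e_0\le3M^{-8}$, which proves the convergence statements.

Between $(x_*,\lambda_*)$ and $(\bar x,\bar\lambda)$, the matrices $A$ and $H$ change by at most $2M^{-7}$. A unit null vector of $A(\bar x)^T$ is then within $2M^{-6}$ of the null space of $A(x_*)^T$. The two lower bounds follow, and they imply that $\bar x$ is a strict local minimizer. ∎

Our first consequence bounds how small the $L_2$ penalty parameter needs to be.

**COROLLARY 5.1.** *Suppose Assumption 2.1 and (2.1) hold. With probability at least $1-\omega$, the following is true. If $\phi_0$ attains its minimum over $D$ at a feasible point $x_*$ with $\|x_*\|\le R-1$, then:*

1. *$x_*$ is the unique global solution of (1.1) in $D$;*
2. *$s_{\min}(A(x_*))\ge N^{-31}$, and the eigenvalues of the reduced Hessian are at least $N^{-2}$;*
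3. *for $0<\mu\le N^{-872}$, Newton's method for (2.5) converges quadratically to $x_*$ and its multiplier from any global minimizer of $p_\mu$ on $D$, with error at most $2^{-2^k}$ after $k$ steps.*

*Proof.* Assertions 1 and 2 follow from Theorem 4.1 with $X=D$, together with the first paragraph of the last proof.

Let $x_\mu$ minimize $p_\mu$ on $D$. Since $\phi_0\le p_\mu+\rho^2\mu/2$ and $p_\mu(x_*)=\phi_0(x_*)$, quadratic growth gives

$$\|x_\mu-x_*\|\le\rho N\sqrt\mu\le N^{-434}.$$

Now apply Lemma 5.1 with $M=N^{31}$, starting from the least squares multiplier. ∎

**THEOREM 5.1.** *Suppose Assumption 2.1 and (2.1) hold, and run either variation of Algorithm 2.1 in its setting from section 2. With probability at least $1-\omega$, condition (3.4) implies one of the following outcomes.*

1. *The Newton iteration in Step 4 converges Q-quadratically in $(x,\lambda)$, with error at most $2^{-2^k}$ after $k$ steps. Its limit is a strict local minimizer of (1.1), at which $s_{\min}(A)$ and all eigenvalues of the reduced Hessian are at least $1/(2M)$.*
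2. *The algorithm returns a point within $\delta/N$ of a strict local minimizer $x_*$ of $\phi_\tau$. The residual $r=c(x_*)-b$ satisfies*
$$\|r\|>\delta,\qquad\frac{\|A(x_*)r\|}{\|r\|}\le\frac{\sqrt2\,\|\nabla f(x_*)-a\|}\rho.$$

*In Variation 1, Steps 1–3 use $N^{\mathcal O(1)}$ evaluations of $f$, $c$ and their first two derivatives. In Variation 2, on the same event, they use $N^{\mathcal O(1/\theta)}$ evaluations and arithmetic operations.*

*Proof.* We apply Theorem 3.1. In Variation 2 we do so conditionally on $B$, after discarding the event $\|B\|>10n/\omega$. We obtain a point $x_*$ with $\|c(\hat x)-c(x_*)\|\le\delta$.

If $\|c(\hat x)-b\|>2\delta$, then $\|r\|>\delta\ge\tau$. Outcome 2 follows from (2.2) and $\nabla\phi_\tau(x_*)=0$.

Otherwise $\|r\|\le3\delta\le M^{-14}$. By Lemma 5.1, it remains to prove that $s_{\min}(A(x_*))\ge1/M$. In Variation 2 this follows from Lemma 4.5, except with probability $\omega/100$.

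In Variation 1, condition as in (3.5). The ball $Y$ is then fixed, and both standard deviations are at least $N^{-28}/2$. So Theorem 4.1 applies with $X=Y$ and with $N^{30}$ in place of $N$. Its boundary condition holds because $\operatorname{dist}(x_*,\partial Y)>\Delta/2=N^{-10}/2$. Except with probability $\omega/10$, it gives $\|r\|>M^{-2}$ or $s_{\min}(A(x_*))>1/M$. The first alternative has been excluded.

The number of models is at most $T+\lceil\log_2(N/\delta)\rceil$, where $T=K^2N^{24}$. In Variation 2, each subproblem minimizes a quadratic over a ball. It can be solved to accuracy $\nu$ in a number of operations polynomial in $n$ and the logarithm of the ratio of its coefficients to $\nu$ [21]. By Markov's inequality, all nonconstant coefficients are at most $N^{\mathcal O(1/\theta)}$ except with probability $\omega/10$. The exceptional probabilities sum to less than $\omega$. ∎

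In outcome 1, accuracy $\epsilon$ costs only about $\log_2\log_2(1/\epsilon)$ further evaluations. Outcome 2 is the familiar way for a local method to fail: it gives an approximately stationary point of the constraint violation. Under the rank assumption of [7], it cannot occur for large $\rho$. The theorem itself needs no rank assumption, and outcome 1 holds whenever $\phi_\tau$ has no local minimizer with residual larger than $\delta$.

## 6. Concluding Remarks

Linear independence and second order sufficiency are usually assumed, and the constants attached to them are unknown. We have shown that after a small Gaussian perturbation they hold with high probability, with polynomial constants, at any feasible global minimizer of the exact penalty function that lies away from the boundary. Applied on a small ball, the same result gives a polynomial bound on the number of evaluations before Algorithm 2.1 either converges quadratically or stops at an infeasible penalty minimizer.

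The exponents are large and we have not tried to reduce them. Algorithm 2.1 is a theoretical device, and we have not tested it numerically. Our bounds do not apply to the iterates of the algorithm in [7].

Two questions remain. First, we have not proved a polynomial bound on the arithmetic work when only $a$ and $b$ are perturbed, or when $m$ is close to $n$. Lemma 4.2 uses global minimality on a ball, and we do not know how to replace it by local descent. Second, we have not treated inequality constraints. The proof of Lemma 4.4 compares nearby right-hand sides for which the same constraints are active, and inequalities need not have this property.

## REFERENCES

[1] M. Anitescu, "A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming", *SIAM Journal on Optimization* 12 (2002) 949–978.

[2] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization", *SIAM Journal on Computing* 35 (2006) 855–881.

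[3] R. Bhatia, *Matrix Analysis*, Springer, New York (1997).

[4] S. Bhojanapalli, N. Boumal, P. Jain and P. Netrapalli, "Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form", *Conference on Learning Theory* (2018).

[5] J. Bolte, A. Hochart and E. Pauwels, "Qualification conditions in semi-algebraic programming", arXiv:1705.08219 (2017).

[6] C. Cartis, N.I.M. Gould and Ph.L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia (2022).

[7] T.F. Coleman and W. Yuan, "A new trust region algorithm for equality constrained optimization", Technical Report, Cornell University (1995).

[8] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization", arXiv:2611.14282 (2026).

[9] J.E. Dennis and R.B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs (1983).

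[10] L. Devroye, G. Lugosi and G. Neu, "Prediction by random-walk perturbation", *Conference on Learning Theory* (2013).

[11] N. Dimou and M.J. O'Neill, "A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization", arXiv:2604.02747 (2026).

[12] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, "Generic minimizing behavior in semi-algebraic optimization", arXiv:1504.07694 (2015).

[13] J. Dunagan, D.A. Spielman and S.-H. Teng, "Smoothed analysis of condition numbers and complexity implications for linear programming", *Mathematical Programming* 126 (2011) 315–350.

[14] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton (1992).

[15] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, "The complexity of computing KKT solutions of quadratic programs", arXiv:2311.13738 (2023).

[16] F. Goyens and G.N. Grapiglia, "Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints", arXiv:2601.02134 (2026).

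[17] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, "Matching is as easy as matrix inversion", *Combinatorica* 7 (1987) 105–113.

[18] D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *Journal of the ACM* 51 (2004) 385–463.

[19] J.E. Spingarn and R.T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming", *Mathematics of Operations Research* 4 (1979) 425–430.

[20] F. Wegner, "Bounds on the density of states in disordered systems", *Zeitschrift für Physik B* 44 (1981) 9–15.

[21] Y. Ye, "A new complexity result on minimization of a quadratic function with a sphere constraint", in: *Recent Advances in Global Optimization*, Princeton University Press (1992) 19–31.

[22] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings", *Mathematische Annalen* 264 (1983) 495–515.
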